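\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\e}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Constrained Numerical Range of Complex Random Matrices:\\ an Exact Rate Function and a Transition of Order $11/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the exponential rate, at speed $n^2$, of the probability that the numerical range of a complex Ginibre matrix lies in the centered disc of radius $r<\sqrt2$. This is the Dean--Majumdar problem for two independent GUE matrices $X,Y$, with a barrier imposed on all the matrices $X\cos\theta+Y\sin\theta$ at once. The rate is given by elliptic integrals. It vanishes like $(\sqrt2-r)^{11/4}$, so the transition is not of third order. For the flat potential we find the exact volume of the unit ball of the numerical radius in $M_n(\C)$, for every $n$. We also find the limiting eigenvalue density of the real part of a uniform matrix in this ball, which has inverse cube-root singularities at the barriers.\\
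{\bf Math Subject classification:} 60B20, 15A60, 60F10, 15B52.
\end{abstract}

\section{Introduction}

Stability questions for large disordered systems often reduce to the probability that a random matrix has no eigenvalue beyond a barrier. The basic model is the Gaussian unitary ensemble (GUE), with density proportional to $\exp(-n\tr X^2)$ on Hermitian matrices of size $n$. Its eigenvalues follow the semicircle law on $[-\sqrt2,\sqrt2]$. Dean and Majumdar \cite{DM} found the cost of confining them to an interval $[\sigma,\tau]$, and the resulting density. Bouali \cite{Bou} obtained the constrained density for convex polynomial potentials; see \cite{WZ} for recent work on $\beta$-ensembles.

Two features recur in this theory. The density diverges like an inverse square root at an active barrier. The rate function vanishes like the cube of the displacement of the barrier, and this third-order transition is found in a wide range of models \cite{MS,CFLV}.

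For a Hermitian matrix, the constraint says that the numerical range $\{x^*Ax:\|x\|=1\}$ lies in $[\sigma,\tau]$. We ask what happens for a matrix $A=X+iY$, with $X,Y$ Hermitian, when the interval becomes a disc. The numerical range lies in the centered disc of radius $r$ exactly when the numerical radius
$$w(A)=\max_{\|x\|=1}|x^*Ax|=\max_\theta\lambda_{\max}(X\cos\theta+Y\sin\theta)$$
is at most $r$. If $X,Y$ are independent GUE matrices, then $G_n=X+iY$ is a complex Ginibre matrix. Collins, Gawron, Litvak and \.Zyczkowski \cite{CGLZ} proved that $w(G_n)\to\sqrt2$. The next order was found in \cite{BC}, and other ensembles are treated in \cite{BP}. These works concern typical behaviour. Constraints on the complex \emph{eigenvalues} of $G_n$ are Coulomb gas problems, solved for the disc in \cite{CFLV} and for the half-plane in \cite{HP}. The event $w(G_n)\le r$ involves the eigenvectors, through a continuum of matrices that do not commute. To our knowledge its rate was not known for any $r\in(0,\sqrt2)$.

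We show that this problem is exactly solvable. For $0<r<\sqrt2$,
$$\lim_{n\to\infty}\frac1{n^2}\log\PP\big(w(G_n)\le r\big)=-\Phi(r),\qquad
\Phi(r)=\int_{4r^2}^8\int_0^1\Big(\frac1y+ty-t\Big)\rho_t(y)\,dy\,\frac{dt}{2t},$$
where $\rho_t$ is the explicit probability density (\ref{rho}). As $r\uparrow\sqrt2$,
$$\Phi(r)\sim\kappa\,(1-r/\sqrt2)^{11/4},\qquad\kappa\approx2.10 .$$
We then take $A$ uniform in $\{A\in M_n(\C):w(A)\le1\}$. We compute the volume of this ball for each $n$, and prove that the eigenvalues of the real part of $A$ have the limiting density
\begin{equation}\label{dens}
\mathfrak h(x)=\frac{\sqrt3}{\pi(1-x^2)^{1/3}}\cdot
\frac{(1+x)^{1/3}+(1-x)^{1/3}}{(1+x)^{2/3}+(1-x^2)^{1/3}+(1-x)^{2/3}},\qquad|x|<1.
\end{equation}
Thus both exponents of the one-matrix theory change. All our results are for complex entries, and we identify the constrained density only for the flat potential.

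The starting point is Ando's factorization \cite{An}, which we use as a change of variables. Its Jacobian is complicated, but a hidden torus symmetry makes it negligible at speed $n^2$. The Harish-Chandra--Itzykson--Zuber formula \cite{IZ} turns the remaining integral into a system of free fermions. Their kernel commutes with a differential operator, as in the work of Slepian and Pollak \cite{SP} on the finite Fourier transform.

Section 2 contains the change of variables, the definition of $\Phi$ and its critical behaviour. In section 3 we prove that $\Phi$ is the rate function. Section 4 treats the volume and the constrained density, and section 5 gives examples. Two analytic lemmas are proved in the appendix.

\section{Preliminary}

Lebesgue measure on complex or Hermitian matrices is the product measure on the independent real and imaginary parts of the entries, and $dU$ is the Haar probability on $U(n)$. Recall that
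$$\Gamma_n(\alpha)=\int_{S>0}e^{-\tr S}(\det S)^{\alpha-n}dS=\pi^{n(n-1)/2}\prod_{j=0}^{n-1}\Gamma(\alpha-j).$$
In polar coordinates $C=UR^{1/2}$ one has $dC=b_n\,dU\,dR$, with $b_n=\pi^{n^2}/\Gamma_n(n)$. Put
$$\K_n=\{A:w(A)\le\tfrac12\}=\{A:\ I+zA+\bar zA^*\ge0\text{ for all }|z|=1\},$$
$$\Sol(A)=\{S>0:\ S+A^*S^{-1}A=I\}.$$
If $S\in\Sol(A)$ and $M=S^{-1}A$, then
\begin{equation}\label{fact}
z^2A+zI+A^*=(zI+M^*)S(I+zM).
\end{equation}
On $|z|=1$ this reads $I+zA+\bar zA^*=(I+zM)^*S(I+zM)$. So $\Sol(A)$ is empty outside $\K_n$. Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $M$, and
$$J=J(M)=\prod_{i,j=1}^n(1-\zeta_i\bar\zeta_j).$$
We call $S$ \emph{stable} if all $|\zeta_i|<1$. In that case
\begin{equation}\label{J1}
0<J=\exp\Big(-\sum_{k\ge1}\frac{|\tr M^k|^2}k\Big)\le1.
\end{equation}
The following facts are classical \cite{An,ERR}.

\begin{proposition}\label{count}
If $w(A)<\frac12$, then $\Sol(A)$ has exactly one stable element. For almost every $A$, it has at most $4^n$ elements.
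\end{proposition}
{\bf Proof.} By the matrix Fej\'er--Riesz theorem \cite{Ro}, a polynomial $I+zA+\bar zA^*$ that is positive definite on $|z|=1$ equals $(B+zC)^*(B+zC)$ there, with $B+zC$ invertible on the closed unit disc. The factor is unique up to a constant unitary on the left. Taking $S=B^*B$ and $M=B^{-1}C$ gives the first claim.

For almost every $A$, the polynomial $\det(z^2A+zI+A^*)$ has $2n$ distinct nonzero roots. Indeed this fails only on a real algebraic set, which does not contain all diagonal matrices. By (\ref{fact}), the numbers $-1/\zeta_i$ are $n$ of these roots, and the eigenvectors of $M$ span the corresponding one-dimensional kernels. So $M$, and $S=AM^{-1}$, are determined by a subset of the roots.\qed

{\bf A.} Our first result is an integration formula. For $0<S<I$ and $U\in U(n)$ put
$$A_{S,U}=S^{1/2}U(I-S)^{1/2},\qquad M_{S,U}=S^{-1/2}U(I-S)^{1/2}.$$

\begin{theorem}\label{int}
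For every Borel function $\varphi\ge0$,
$$\int_{\K_n}\sum_{S\in\Sol(A)}\varphi(A,S)\,dA
=b_n\int_{0<S<I}\int_{U(n)}\varphi(A_{S,U},S)\,|J(M_{S,U})|\,(\det S)^n\,dU\,dS.$$
\end{theorem}

{\bf B.} We now define the rate function. For $0\le t\le8$ and $0<y<1$ let
\begin{equation}\label{rho}
\omega_t(y)=\frac{(1-y)(1+ty)^2}y,\qquad
\rho_t(y)=\frac1{2\pi}\sqrt{\frac{(E(t)-\omega_t(y))_+}{y(1-y)}},
\end{equation}
where $E(t)>0$ is chosen so that $\int_0^1\rho_t=1$. This mass is continuous in $(t,E)$ and increases strictly from $0$ to $\infty$ with $E>0$. Hence $E(t)$ is unique and continuous. Define
$$\Psi(t)=\int_0^1\Big(\frac1y+ty-t\Big)\rho_t(y)\,dy,\qquad
\Phi(r)=\int_{4r^2}^8\frac{\Psi(t)}{2t}\,dt\quad(0<r\le\sqrt2).$$
For $|m|<1$ let $\mathbf K,\mathbf E$ be the complete elliptic integrals of the first and second kind with squared modulus $(1+m)/2$. The equation
\begin{equation}\label{meq}
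(3-4m^2)(2\mathbf E-\mathbf K)=m\mathbf K
\end{equation}
has exactly one solution $m_*$ with $|m|\le\sqrt3/2$. Indeed the endpoints are not solutions, and between them $2\mathbf E/\mathbf K-1$ decreases while $m/(3-4m^2)$ increases from $-\infty$ to $\infty$. Numerically $m_*\approx0.419$. Write $\mathbf K_*$ for the value of $\mathbf K$ at $m_*$.

\begin{theorem}\label{crit}
As $r\uparrow\sqrt2$,
$$\Phi(r)\sim\kappa\Big(1-\frac r{\sqrt2}\Big)^{11/4},\qquad
\kappa=\frac{27\cdot2^{27/4}}{77\pi}\,\frac{(1-m_*^2)\,\mathbf K_*}{(3-4m_*^2)^{11/4}}.$$
\end{theorem}

{\bf Proof of theorem \ref{int}.} For $S>0$ and $A\in M_n(\C)$ put
$$H=S+A^*S^{-1}A,\qquad\hat A=H^{-1/2}AH^{-1/2},\qquad\hat S=H^{-1/2}SH^{-1/2}.$$
Then $\hat S\in\Sol(\hat A)$, and $\hat S^{-1}\hat A$ is similar to $M=S^{-1}A$. We claim that for $\psi\ge0$,
\begin{equation}\label{hom}
\iint e^{-\tr H}\psi(\hat A,\hat S)\,dA\,dS
=\Gamma_n(3n)\,b_n\int_{0<S<I}\int_{U(n)}\psi(A_{S,U},S)(\det S)^n\,dU\,dS.
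\end{equation}
Write $A=S^{1/2}UR^{1/2}$, so that $dA=b_n(\det S)^ndU\,dR$ and $H=S+R$. Polar decomposition gives
$$H^{-1/2}S^{1/2}=\hat S^{1/2}V,\qquad R^{1/2}H^{-1/2}=V'(I-\hat S)^{1/2},$$
where the unitaries $V,V'$ depend only on $S,R$. Thus $\hat A=A_{\hat S,VUV'}$, and $V,V'$ are absorbed by the Haar measure. Finally
$$(\det S)^ndS\,dR=(\det H)^{2n}(\det\hat S)^nd\hat S\,dH,$$
and integration over $H$ gives (\ref{hom}).

For fixed $A$, the differential of $S\mapsto H$ is $X\mapsto X-M^*XM$, with determinant $J(M)$. Take $\psi=\varphi|J|$. By the area formula, followed by $dA=(\det H)^{2n}d\hat A$, the left side of (\ref{hom}) equals
$$\int_{H>0}e^{-\tr H}(\det H)^{2n}dH\int_{\K_n}\sum_{\hat S\in\Sol(\hat A)}\varphi(\hat A,\hat S)\,d\hat A .$$
The first factor is $\Gamma_n(3n)$.\qed

{\bf Proof of theorem \ref{crit}.} {\bf Step 1: the branch points.}
We have $\omega_t(y)=1/y+2t-1+t(t-2)y-t^2y^2$. On $(0,\infty)$ the function $-\omega_t'$ is convex. Its minimum is attained at $t^{-2/3}$ and equals
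$$\e_t=t(2-t^{1/3})(1+t^{1/3})^2 .$$
So $\e_t>0$ for $0<t<8$, and $\e_t\sim6(8-t)$. For these $t$ the cubic $y(E(t)-\omega_t(y))$ has a single positive root $a$, which is simple, and $\rho_t$ has support $[a,1]$.

At $t=8$ we have $y(27-\omega_8(y))=(4y-1)^3$, and the corresponding mass is
$$\frac4\pi\int_{1/4}^1\frac{y-\frac12+\frac1{16y}}{\sqrt{(y-\frac14)(1-y)}}\,dy=4\Big(\frac58-\frac12+\frac18\Big)=1.$$
Hence $E(8)=27$, and all three roots tend to $1/4$ as $t\uparrow8$. For $t$ near $8$ the other two roots are therefore not real. Write them as $a+\Lambda e^{\pm i\phi}$ with $\Lambda\to0$, and put $m=\cos\phi$. With $y=a+\Lambda v$,
\begin{equation}\label{loc}
y(E(t)-\omega_t(y))=t^2\Lambda^3P_m(v),\qquad P_m(v)=v(v^2-2mv+1).
\end{equation}
It follows that $-\omega_t'(y)=256\Lambda^2(P_m'(v)+o(1))$, uniformly for real $|v|\le2$. By convexity we may compare the minima:
\begin{equation}\label{Lam}
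\e_t=256\Lambda^2\big(1-\tfrac43m^2+o(1)\big).
\end{equation}
In particular $|m|\le\sqrt3/2+o(1)$.

{\bf Step 2: reduction to a small cycle.} Write $E=E(t)$, and define $\Omega$ by
$$\Omega(y)^2=\frac{y(E-\omega_t(y))}{y-1}=(1+ty)^2+\frac{Ey}{y-1},\qquad\Omega(y)\sim ty\text{ at }\infty.$$
It is holomorphic off $[a,1]$ and the arc $\{a+\Lambda e^{i\psi}:\cos\psi\le m\}$. It is negative on $(-\infty,0]$, where it has no zero. Therefore
$$\Omega(y)=ty+1+\frac E{2ty}+O(y^{-2})\ \text{ at }\infty,\qquad
\Omega(y)=-1+\Big(\frac E2-t\Big)y+O(y^2)\ \text{ at }0.$$
On $(a,1)$ its boundary values are $\Omega(y\pm i0)=\mp2\pi i\,y\rho_t(y)$.

Fix a positively oriented simple loop $\gamma$ in $\C\setminus[0,\infty)$ around $\{e^{i\psi}:\cos\psi\le9/10\}$. For a Laurent polynomial $g$, let $c_\infty$ and $c_0$ be the coefficients of $1/y$ in the expansions of $g\Omega/y$ at $\infty$ and at $0$. Cauchy's theorem gives
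$$\int g\rho_t=\frac{c_\infty-c_0}2-\frac1{4\pi i}\oint_{a+\Lambda\gamma}g\,\Omega\,\frac{dy}y .$$
The first term equals $1$ for $g=1$, and equals $t$ for $g(y)=1/y+ty$. With this second $g$ we conclude that
\begin{equation}\label{cyc}
\oint_{a+\Lambda\gamma}\Omega\,\frac{dy}y=0,\qquad
\Psi(t)=-\frac1{4\pi i}\oint_{a+\Lambda\gamma}\big(g(y)-g(a)\big)\Omega\,\frac{dy}y .
\end{equation}

{\bf Step 3: the limit.} By (\ref{loc}), uniformly for $v\in\gamma$,
$$\frac{\Omega}y=\pm\frac{64\,i}{\sqrt3}\Lambda^{3/2}\sqrt{P_m(v)}\,(1+o(1)),\qquad g(y)-g(a)=-8\Lambda v\,(1+o(1)).$$
The first identity in (\ref{cyc}) shows that every limit point of $m$ satisfies $\oint_\gamma\sqrt{P_m}\,dv=0$. By lemma \ref{per}, $m\to m_*$. The second identity, lemma \ref{per} and (\ref{Lam}) now give
$$|\Psi(t)|\sim\frac{128}{\sqrt3\,\pi}\cdot\frac{8(1-m_*^2)\mathbf K_*}{7(3-4m_*^2)}\,\Lambda^{7/2},\qquad
\Lambda^2\sim\frac{9(8-t)}{128(3-4m_*^2)}.$$
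So the continuous function $\Psi$ has a constant sign just below $8$. This sign is positive, since $\Phi\ge0$ by theorem \ref{main}, whose proof does not use the present theorem. Integration gives $\Phi(r)\sim(8-4r^2)\Psi(4r^2)/44$. Substituting $8-4r^2\sim16(1-r/\sqrt2)$ gives the result.\qed

\begin{remark}\rm
Here is a heuristic reading of the exponent. At distance $\delta$ from the edge, Dyson Brownian motion relaxes in time $\delta^{1/2}$, and a rotation by a small angle $\theta$ corresponds to time $\theta^2$. There are thus about $\delta^{-1/4}$ independent directions, each with the Dean--Majumdar cost $n^2\delta^3$.
\end{remark}

\section{Constrained numerical range}

Let $G_n$ have density $(n/\pi)^{n^2}\exp(-n\tr G^*G)$ on $M_n(\C)$.

\begin{theorem}\label{main}
For every $0<r\le\sqrt2$,
$$\lim_{n\to\infty}\frac1{n^2}\log\PP\big(w(G_n)\le r\big)=-\Phi(r).$$
\end{theorem}

\subsection{Proof of theorem \ref{main}}

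We first remove the Jacobian, which can be done for a general potential. Note that $\|A\|\le2w(A)\le1$ on $\K_n$. For a continuous real function $Q$ on $[0,1]$ put
$$Z_n=\int_{\K_n}e^{-n\tr Q(A^*A)}dA,\qquad
Z_n^0=b_n\int_{0<S<I}\int_{U(n)}e^{-n\tr Q(A_{S,U}^*A_{S,U})}(\det S)^ndU\,dS.$$
Let $\PP^0$ be the probability on pairs $(S,U)$ defined by the second integral, and $\E^0$ its expectation.

\begin{proposition}\label{comp}
For every such $Q$, we have $e^{-o(n^2)}Z_n^0\le Z_n\le Z_n^0$.
\end{proposition}
{\bf Proof.} Proposition \ref{count} and theorem \ref{int} give
\begin{equation}\label{two}
Z_n=Z_n^0\,\E^0[J\,\mathbf 1_{\rm stable}],\qquad Z_n\ge4^{-n}Z_n^0\,\E^0|J|.
\end{equation}
The upper bound follows from (\ref{J1}). It remains to show that $\E^0|J|\ge e^{-o(n^2)}$.

{\bf Step 1: smoothing.} Fix $0<\e<1/2$. For $\eta\in[1-\e,1]$ let $f_\eta(s)=s/(s+\eta(1-s))$. This is a diffeomorphism of $[0,1]$ with $f_\eta'\ge\eta$ and $s\le f_\eta(s)\le s+\e$.

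Replace $S$ by $f_\eta(S)$ in the integral defining $\E^0|J|$. The Jacobian of this substitution is a product of $n^2$ divided differences of $f_\eta$, so it is at least $\eta^{n^2}$. The factor $\det S$ increases, and $A_{S,U}$ moves by at most $2\sqrt\e$ in operator norm. Since $M_{S,U}$ is similar to $U(S^{-1}-I)^{1/2}$, each $\zeta_i$ is multiplied by $\sqrt\eta$. By uniform continuity of $Q$,
$$\E^0|J|\ge e^{-n^2\delta(\e)}\,\E^0\prod_{i,j}|1-\eta\zeta_i\bar\zeta_j|,$$
where $\delta(\e)\to0$ as $\e\to0$, and $\delta(\e)$ does not depend on $n$ or $\eta$. Put
$$h(u)=\frac1\e\int_{1-\e}^1\big(\log|1-\eta u|-\log_+|\eta u|\big)\,d\eta .$$
Average over $\eta$, apply Jensen's inequality, and use $\log_+\ge0$. This gives
\begin{equation}\label{jen}
\log\E^0|J|\ge-n^2\delta(\e)+\E^0\sum_{i,j}h(\zeta_i\bar\zeta_j).
\end{equation}
The function $h$ is continuous, tends to zero at $0$ and $\infty$, and has mean zero on every centered circle. We show that the last term of (\ref{jen}) is $o(n^2)$ for any such function. By uniform approximation we may assume that $h$ is also smooth and supported in an annulus $\{1/B\le|u|\le B\}$.

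{\bf Step 2: large eigenvalues.} The set $\{I/2<S<I\}$ has a fraction $2^{-n^2}$ of the volume of $\{0<S<I\}$. As $Q$ is bounded, this gives $\E^0(\det S)^{-n}\le e^{Cn^2}$. Hence $\E^0\log\det S^{-1}\le Cn$. Weyl's inequality between eigenvalues and singular values, applied to $U(S^{-1}-I)^{1/2}$, gives $\sum_i\log_+|\zeta_i|\le\frac12\log\det S^{-1}$. So, for $R>1$, the number $N_R$ of indices with $|\zeta_i|>R$ satisfies $\E^0N_R\le Cn/\log R$.

If $|\zeta_j|<1/(BR)$ and $h(\zeta_i\bar\zeta_j)\ne0$, then $|\zeta_i|>R$. Consequently
\begin{equation}\label{split}
\Big|\sum_{i,j}h(\zeta_i\bar\zeta_j)\Big|\le2n\|h\|_\infty N_R+n\sup_{1/(BR)\le|x|\le R}\Big|\sum_ih(\zeta_ix)\Big|.
\end{equation}

{\bf Step 3: the torus symmetry.} Given $S$, let $D$ be diagonal in an eigenbasis of $S$, with independent entries $d_1,\dots,d_n$ uniform on the unit circle. The substitution $U\mapsto DU$ changes $A$ to $DA$ and $M$ to $DM$. It leaves $A^*A$ unchanged, so it preserves $\PP^0$. We may therefore fix $M$ and let the $\zeta_i$ be the eigenvalues of $DM$.

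Let $Y(z)=\log|\det(zI-DM)|$ for $z\ne0$. The determinant is a nonzero polynomial in $(d_1,\dots,d_n)$, affine in each $d_j$. For $(\alpha,\beta)\ne(0,0)$, the Fourier series of the logarithm shows that $\log|\alpha+\beta d_j|$ has variance at most $\sum_{k\ge1}1/(2k^2)<1$. The Efron--Stein inequality gives $\operatorname{Var}_DY(z)\le n$.

The mean $\E_DY(z)$ depends only on $|z|$, while $\Delta_z[h(zx)]$ has mean zero on centered circles. Thus
$$\sum_ih(\zeta_ix)=\frac1{2\pi}\int_\C\Delta_z[h(zx)]\,\big(Y(z)-\E_DY(z)\big)\,d^2z .$$
For $x$ as in (\ref{split}), these Laplacians are uniformly bounded and supported in one compact set. So the supremum in (\ref{split}) has expectation at most $C_{h,R}\sqrt n$, uniformly in $M$. Letting $n\to\infty$ and then $R\to\infty$ proves the claim of step 1. Finally let $\e\to0$ in (\ref{jen}).\qed

Now take $Q(x)=tx$ with $0<t\le8$, and put $c=tn$. The integral $Z^0_n$ will be expressed through the kernel
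$$T(s,y)=\sqrt{\varpi(s)}\,e^{csy}\sqrt{\varpi(y)},\qquad\varpi(y)=y^ne^{-cy},$$
acting on $L^2(0,1)$. This operator is injective, since polynomials are dense.

We use Kellogg's theorem \cite{GK}. It applies to a continuous symmetric kernel whose minors $\det[T(s_i,y_j)]$ are positive for all increasing tuples in $(0,1)$, which holds for $e^{csy}$ and hence for $T$. It states that the eigenvalues are simple, $\lambda_0>\lambda_1>\dots>0$, and that the eigenfunction $u_k$ of $\lambda_k$ has exactly $k$ zeros in $(0,1)$. We normalize $\int u_k^2=1$.

\begin{proposition}\label{spec}\
\begin{description}
\item[(1)] There are numbers $E_0\le E_1\le\cdots$ such that
$$-4n^{-2}\big(y(1-y)u_k'\big)'+\omega_tu_k=E_ku_k .$$
The $u_k$ form an eigenbasis of the quadratic form of lemma \ref{weyl} with $V=\omega_t$.
\item[(2)] $\displaystyle\frac{d}{dt}\log\lambda_k=\frac n{2t}\int_0^1\Big(\frac1y+ty-t\Big)u_k^2\,dy-\frac{n+1}{2t}$.
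\end{description}
\end{proposition}
{\bf Proof.} The function $f_k=u_k/\sqrt\varpi$ satisfies
\begin{equation}\label{eig}
\lambda_kf_k(s)=\int_0^1e^{csy}f_k(y)\varpi(y)\,dy,
\end{equation}
so it is entire.

(1) Let $Lf=\varpi^{-1}\big(y(1-y)\varpi f'\big)'+c(n+1)yf$. Direct calculation gives
$$L_ye^{csy}=\big[c(n+1)(s+y)-c(n+2)sy-c^2s(1-s)y(1-y)\big]e^{csy}.$$
This is symmetric in $s,y$, so $L_se^{csy}=L_ye^{csy}$. Apply $L_s$ to (\ref{eig}) and integrate by parts twice. The boundary terms vanish, so $Lf_k$ also solves (\ref{eig}). It is therefore a multiple of $f_k$. The identity
$$-\sqrt\varpi\,L(u/\sqrt\varpi)=-\big(y(1-y)u'\big)'+\Big(\frac{n^2}4\omega_t-nc-\frac{n+c}2\Big)u$$
gives the differential equation.

If $E_j<E_k$, Sturm's comparison argument puts a zero of $u_k$ in each of the $j+1$ nodal intervals of $u_j$. This includes the end intervals, because $y(1-y)(u_j'u_k-u_k'u_j)$ vanishes at $0$ and $1$. Thus $k>j$, which proves the ordering.

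Functions in the domain of the form grow at most logarithmically at the endpoints, by the Cauchy--Schwarz inequality. Integration by parts then shows that $u_k$ is an eigenfunction of the form. The $u_k$ are complete because $T$ is injective.

(2) First-order perturbation theory, the symmetry of $T$ and the derivative of (\ref{eig}) in $s$ give
$$\frac{d\lambda_k}{dc}=-\iint(1-s)y\,T(s,y)u_k(s)u_k(y)\,ds\,dy=-\frac{\lambda_k}c\int_0^1(1-s)\varpi f_kf_k'\,ds .$$
Since $(1-s)\varpi(s)$ vanishes at both endpoints,
$$\frac d{dc}\log\lambda_k=\frac1{2c}\int_0^1\Big[(1-s)\Big(\frac ns-c\Big)-1\Big]u_k^2\,ds.$$
Now put $c=tn$.\qed

{\bf End of the proof of theorem \ref{main}.} Let $P_n(t)=\PP(w(G_n)\le\sqrt t/2)$. Scaling gives $P_n(t)=(c/\pi)^{n^2}Z_n$. As $Z_n$ decreases with $t$, we have $P_n(t)\ge(t/t')^{n^2}P_n(t')$ for $t<t'$. Moreover $P_n(t')\to1$ for $t'>8$, by \cite{CGLZ}. Hence
\begin{equation}\label{anchor}
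P_n(t)\ge e^{-C_tn^2},\qquad P_n(8)=e^{-o(n^2)}.
\end{equation}

Let $s_1,\dots,s_n$ be the eigenvalues of $S$, and $\Delta(s)$ their Vandermonde determinant. We have $\tr A_{S,U}^*A_{S,U}=\tr S-\tr SUSU^*$, and by \cite{IZ},
$$\int e^{c\tr SUSU^*}dU=\Big(\prod_{j=0}^{n-1}j!\Big)\frac{\det[e^{cs_is_j}]}{c^{n(n-1)/2}\Delta(s)^2}.$$
The image of $dS$ on unordered eigenvalues is $\pi^{n(n-1)/2}(\prod_{j=1}^nj!)^{-1}\Delta(s)^2ds$. The Vandermonde factors cancel, and
\begin{equation}\label{ferm}
\Big(\frac c\pi\Big)^{n^2}Z_n^0=\frac{c^{n(n+1)/2}}{\prod_{j<n}j!}\,e_n,\qquad
e_n=\frac1{n!}\int_{[0,1]^n}\det[T(s_i,s_j)]\,ds=\sum_{k_1<\dots<k_n}\lambda_{k_1}\cdots\lambda_{k_n}.
\end{equation}
The prefactor of $e_n$ is $e^{O(n^2)}$. So $e_n\ge e^{-Cn^2}$, by (\ref{anchor}) and $Z_n\le Z_n^0$.

We have $\tr T\le1$. Expanding $e^{csy}$ writes $T$ as a sum of positive operators of rank one, with traces at most $c^j/j!$. Therefore
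$$\sum_{k\ge n^2}\lambda_k\le\sum_{j\ge n^2}\frac{c^j}{j!}\le\Big(\frac{et}n\Big)^{n^2}$$
for large $n$. This also bounds the total contribution to $e_n$ of the terms with $k_n\ge n^2$, which is thus negligible. There are at most $n^{2n}$ other terms, the largest being $\lambda_0\cdots\lambda_{n-1}$. By proposition \ref{comp},
$$\frac1{n^2}\log P_n(t)=F_n(t)+o(1),\qquad
F_n(t)=\frac1{n^2}\log\frac{c^{n(n+1)/2}\lambda_0\cdots\lambda_{n-1}}{\prod_{j<n}j!}.$$
Proposition \ref{spec} and lemma \ref{weyl} give
$$F_n'(t)=\frac1{2t}\int_0^1\Big(\frac1y+ty-t\Big)\frac1n\sum_{k<n}u_k^2\,dy\longrightarrow\frac{\Psi(t)}{2t},$$
with bounded convergence on $[4r^2,8]$. Since $F_n(8)\to0$ by (\ref{anchor}), we obtain $F_n(4r^2)\to-\Phi(r)$.\qed

\section{Constrained eigenvalues density}

In this section $Q=0$. Let $\mathcal B_n=2\K_n$ be the unit ball of the numerical radius in $M_n(\C)$, and put
$$p_{n,j}=4^{-n}\sum_{|l|\le j}\binom{2n}{n+l},\qquad0\le j<n.$$

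\begin{theorem}\label{vol}
For every $n\ge1$,
$$\operatorname{vol}(\mathcal B_n)=(4\pi)^{n^2}\prod_{j=0}^{n-1}\frac{(n+j)!}{(2n+j)!}\,p_{n,j}.$$
\end{theorem}

\begin{theorem}\label{law}
Let $X_n+iY_n$ be uniform in $\mathcal B_n$. For each fixed $\theta$, the empirical eigenvalue distribution of $X_n\cos\theta+Y_n\sin\theta$ converges weakly, almost surely, to the density $\mathfrak h$ in (\ref{dens}). At the barriers,
$$\mathfrak h(x)\sim\frac{\sqrt3}{2^{2/3}\pi}\,(1-|x|)^{-1/3}\qquad(|x|\uparrow1).$$
\end{theorem}

{\bf Proof of theorem \ref{vol}.} Taking $\psi=1$ in (\ref{hom}) gives $Z_n^0=\pi^{n^2}\Gamma_n(2n)/\Gamma_n(3n)$. By (\ref{two}) it suffices to prove
\begin{equation}\label{prod}
\E^0[J\,\mathbf 1_{\rm stable}]=\prod_{j=0}^{n-1}p_{n,j}.
\end{equation}
On the left of (\ref{hom}) substitute $A=SM$ and integrate over $S$. This shows that under $\PP^0$ the $\zeta_i$ are distributed as the eigenvalues of a matrix with density proportional to $\det(I+MM^*)^{-3n}$.

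We find their law as for the spherical ensemble \cite{Kr}. Passing to Schur form contributes $|\Delta(\zeta)|^2$. If a triangular matrix $M$ of size $k$ has upper left block $M'$ and last column $(v,\zeta)$, then
$$\det(I+MM^*)=\det(I+M'M'^*)\big(1+|\zeta|^2+v^*(I+M'M'^*)^{-1}v\big).$$
Integrating the power $-\alpha$ over $v$ leaves a constant times $\det(I+M'M'^*)^{1-\alpha}(1+|\zeta|^2)^{k-1-\alpha}$. By induction the eigenvalue density is
$$\frac{|\Delta(\zeta)|^2\prod_i(1+|\zeta_i|^2)^{-2n-1}}{n!\,\pi^n\prod_{k<n}h_k},\qquad
h_k=\int_0^\infty\frac{x^k\,dx}{(1+x)^{2n+1}}.$$

Apply Vandermonde's formula to the $2n$ points $\zeta_i,1/\bar\zeta_i$. It shows that, up to a fixed sign, $|\Delta(\zeta)|^2J$ is the determinant with rows $(\zeta_i^k)_{k}$ and $(\bar\zeta_i^{\,2n-1-k})_{k}$, where $0\le k<2n$. By de Bruijn's formula \cite{dB}, the integral of this determinant over $|\zeta_i|<1$ against $\prod_i(1+|\zeta_i|^2)^{-2n-1}$ is $n!$ times the Pfaffian of
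$$\int_{|\zeta|<1}\frac{\zeta^k\bar\zeta^{\,2n-1-l}-\zeta^l\bar\zeta^{\,2n-1-k}}{(1+|\zeta|^2)^{2n+1}}\,d^2\zeta,\qquad0\le k,l<2n.$$
These entries vanish unless $k+l=2n-1$. Positivity fixes the sign, and
$$\E^0[J\,\mathbf 1_{\rm stable}]=\prod_{k=0}^{n-1}\frac1{h_k}\int_0^1\frac{x^k-x^{2n-1-k}}{(1+x)^{2n+1}}\,dx .$$
In the variable $x/(1+x)$ these are incomplete beta integrals. If $N$ is binomial with parameters $2n$ and $1/2$, the $k$-th factor equals $\PP(N\ge k+1)-\PP(N\ge2n-k)=p_{n,n-1-k}$.\qed

{\bf Proof of theorem \ref{law}.} {\bf Step 1: a free model.}
By rotation invariance take $\theta=0$. Then $X_n=A+A^*$ with $A$ uniform in $\K_n$. Since $p_{n,j}\ge1/(2n+1)$, theorem \ref{int}, (\ref{J1}) and (\ref{prod}) give, for every Borel set $\mathcal E$,
\begin{equation}\label{dom}
\PP(A\in\mathcal E)\le(2n+1)^n\,\PP^0(A_{S,U}\in\mathcal E).
\end{equation}
Under $\PP^0$, $U$ is Haar distributed and independent of $S$. The Jacobi matrix $S$ has the law of $VV^*$, where $V$ is an $n\times2n$ corner of a Haar unitary $W\in U(3n)$. Its limiting eigenvalue density is $\sqrt{9y-1}/(2\pi y\sqrt{1-y})$ on $[1/9,1]$; see \cite{Co} for both facts. The Cauchy transform $G_s$ of this density satisfies
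\begin{equation}\label{jac}
(z-1)G_s(z)\big(zG_s(z)+1\big)=2 .
\end{equation}

The normalized trace of a fixed polynomial in $S,U,U^*$ is a $Cn^{-1/2}$-Lipschitz function of $(W,U)$ for the Hilbert--Schmidt norm. It therefore deviates from its mean by a fixed amount with probability at most $2e^{-c'n^2}$ \cite[Ch.~5]{Me}. The means converge by asymptotic freeness \cite[Ch.~4]{MiSp}. Approximate the square roots in $A_{S,U}$ uniformly by polynomials, and use (\ref{dom}) and the Borel--Cantelli lemma. The moments of $X_n$ then converge almost surely to those of
$$x=s^{1/2}u(1-s)^{1/2}+(1-s)^{1/2}u^*s^{1/2}.$$
Here $s$ has Cauchy transform $G_s$, and $u$ is a Haar unitary free from $s$, in an algebra with trace $\varphi$.

{\bf Step 2: the law of $x$.} Take $\lambda$ real and large. Let $\mathcal G$ be the conditional expectation of $(\lambda-x)^{-1}$ onto the algebra generated by $s$, and put
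$$g_1=\varphi(s\mathcal G),\qquad g_2=\varphi((1-s)\mathcal G),\qquad G=g_1+g_2 .$$
Thus $G$ is the Cauchy transform of $x$.

We use three standard facts \cite{MiSp,NSS}. The only nonzero free cumulants of $u,u^*$ are the alternating ones, equal to $(-1)^{k-1}{\rm Cat}_{k-1}$ in order $2k$, where ${\rm Cat}_k$ are the Catalan numbers. By freeness, the cumulants over the algebra of $s$ are these numbers multiplied by the traces of the inserted elements. Finally $\mathcal G=(\lambda-R_x(\mathcal G))^{-1}$, where $R_x$ is the operator-valued $R$-transform. Together they give
$$\mathcal G=\big(\lambda-ps-q(1-s)\big)^{-1},\qquad pg_1=qg_2=h:=\sum_{k\ge1}(-1)^{k-1}{\rm Cat}_{k-1}(g_1g_2)^k.$$
In particular $h(1+h)=g_1g_2$ and $\lambda G=1+2h$.

Put $\xi=g_2/g_1$. Since $\varphi(s)=2/3$, we have $\xi\to1/2$ as $\lambda\to\infty$, so $\xi\ne1$ and $p\ne q$. At $z=(\lambda-q)/(p-q)$,
$$zG_s(z)=(\lambda-q)G=1+h-h/\xi,\qquad(z-1)G_s(z)=(\lambda-p)G=1+h-h\xi .$$
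Equation (\ref{jac}) becomes $h(\xi-1)\big((2+h)\xi-1-h\big)=0$. Hence $\xi=(1+h)/(2+h)$, and
$$G^2=g_1g_2\frac{(1+\xi)^2}\xi=\frac{h(3+2h)^2}{2+h}.$$
Substituting $h=(\lambda G-1)/2$ gives
$$(\lambda^2-1)\,G^2\,(\lambda G+3)=4 .$$
By Cardano's formula for $1/G$, the unique solution with $\lambda G\to1$ is
$$G(\lambda)=\frac2{(\lambda+1)^{2/3}(\lambda-1)^{1/3}+(\lambda+1)^{1/3}(\lambda-1)^{2/3}}.$$
This identity extends to the upper half-plane. The boundary values are continuous except at $\pm1$, where $G=O(|\lambda\mp1|^{-1/3})$, so the law has no singular part. Stieltjes inversion gives (\ref{dens}).\qed

\section{Examples}

{\it Example 1.} Theorem \ref{vol} gives $\operatorname{vol}(\mathcal B_1)=\pi$, the area of the unit disc, and $\operatorname{vol}(\mathcal B_2)=7\pi^4/20$.

{\it Example 2.} On $r\mathcal B_n$ the Gaussian weight lies between $e^{-4r^2n^2}$ and $1$. Theorems \ref{main} and \ref{vol}, with Stirling's formula, therefore give the strongly constrained limit
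$$\Phi(r)=-2\log r+\frac92\log3-6\log2-\frac32+O(r^2),\qquad r\to0.$$

{\it Example 3.} Let $X,Y$ be independent GUE matrices and $\alpha,\beta>0$. The numerical range of the elliptic Ginibre matrix $\alpha X+i\beta Y$ is a real linear image of that of $X+iY$. For $0<r\le\sqrt2$, it lies in the ellipse $\{x+iy:x^2/\alpha^2+y^2/\beta^2\le r^2\}$ with probability $\exp(-n^2\Phi(r)+o(n^2))$. So the exponent $11/4$ persists for these ellipses, however thin they are, while the Hermitian case $\beta=0$ has exponent $3$.

\appendix
\section{Appendix}

Let $V$ be continuous on $(0,1]$ with $V(0+)=+\infty$. Consider the quadratic form
$$\int_0^1\big(4n^{-2}y(1-y)u'^2+Vu^2\big)\,dy$$
on all locally absolutely continuous $u\in L^2(0,1)$ for which it is finite. Denote its min-max eigenvalues by $E_0(V)\le E_1(V)\le\cdots$.

\begin{lemma}\label{weyl}\
\begin{description}
\item[(1)] For every real $E$,
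$$\frac1n\#\{k:E_k(V)<E\}\longrightarrow\frac1{2\pi}\int_0^1\sqrt{\frac{(E-V)_+}{y(1-y)}}\,dy.$$
\item[(2)] Let $V=\omega_t$ with $0\le t\le8$, and let $u_k$ be the orthonormal eigenfunctions. If $g$ is continuous on $(0,1]$ and $yg(y)$ is bounded, then
$$\frac1n\sum_{k<n}\int gu_k^2\longrightarrow\int g\rho_t.$$
Moreover $\int u_k^2\,dy/y$ is bounded uniformly in $n$, $k<n$ and $t\in[0,8]$.
\end{description}
\end{lemma}
{\bf Proof.} (1) Use Dirichlet--Neumann bracketing at $\delta$ and $1-\delta$. For small $\delta$ we have $V>E$ on $(0,\delta)$, so this interval contributes nothing. On $[\delta,1-\delta]$ the problem is regular, and the usual Weyl law gives the stated integral over that interval.

On $(1-\delta,1)$ put $y=1-\delta x$, so that $y(1-y)\ge\delta x(1-x)$. The Legendre form $\int x(1-x)u'^2dx$ has eigenvalues $k(k+1)$. Hence the $k$-th eigenvalue on this interval is at least $4k(k+1)/(\delta n^2)+\inf V$, and at most $1+Cn\sqrt\delta$ eigenvalues lie below $E$. Let $\delta\to0$.

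(2) Fix $E=E(t)$. Integrating (1) with respect to the level gives
$$\frac1n\sum_k(E-E_k(V))_+\longrightarrow\mathcal P(V):=\frac1{3\pi}\int_0^1\frac{(E-V)_+^{3/2}}{\sqrt{y(1-y)}}\,dy .$$
By (1) and the definition of $E(t)$, we have $E_{n-1}(\omega_t)\to E$. So $\frac1n\sum_{k<n}(E-E_k(\omega_t))\to\mathcal P(\omega_t)$.

For small $|\e|$, part (1) also applies to $\omega_t+\e g$. The variational principle for sums of eigenvalues gives
$$\sum_{k<n}\Big(E-E_k(\omega_t)-\e\int gu_k^2\Big)\le\sum_k\big(E-E_k(\omega_t+\e g)\big)_+ .$$
Therefore
$$\limsup_n\Big(-\frac\e n\sum_{k<n}\int gu_k^2\Big)\le\mathcal P(\omega_t+\e g)-\mathcal P(\omega_t)=-\e\int g\rho_t+o(\e).$$
Let $\e\to0$ from both sides. For the last claim, $1/y-1\le\omega_t\le\omega_8$ gives $\int u_k^2\,dy/y\le1+E_{n-1}(\omega_8)$, which is bounded.\qed

\begin{lemma}\label{per}
Let $|m|\le\sqrt3/2$, and let $P_m$ and $\gamma$ be as in the proof of theorem \ref{crit}. Then $\oint_\gamma\sqrt{P_m}\,dv=0$ if and only if $m=m_*$, and
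$$\Big|\oint_\gamma v\sqrt{P_{m_*}}\,dv\Big|=\frac{8(1-m_*^2)\mathbf K_*}{7(3-4m_*^2)}.$$
\end{lemma}
{\bf Proof.} Put $j_k=\oint_\gamma v^kP_m^{-1/2}dv$. Integrating $d(v^k\sqrt{P_m})$ for $k=0,1,2$ gives
$$3j_2=4mj_1-j_0,\qquad5j_3=8mj_2-3j_1,\qquad7j_4=12mj_3-5j_2 .$$
Hence
$$\oint_\gamma\sqrt{P_m}\,dv=\frac25(j_1-mj_2)=\frac2{15}\big((3-4m^2)j_1+mj_0\big),\qquad
\oint_\gamma v\sqrt{P_m}\,dv=\frac27(j_2-mj_3).$$
Deform $\gamma$ into the circle $|v|=R$ together with the two sides of $[0,R]$. With a common sign,
$$j_0=\pm2\int_0^\infty\frac{dv}{\sqrt{P_m}},\qquad
j_1=\pm\lim_{R\to\infty}\Big(2\int_0^R\frac{v\,dv}{\sqrt{P_m}}-4\sqrt R\Big).$$
Put $v=\tan^2(\psi/2)$ and $D(\psi)=(1-\frac{1+m}2\sin^2\psi)^{1/2}$. Then $dv/\sqrt{P_m}=d\psi/D$, and
$$\frac{\tan^2(\psi/2)}D=2\frac d{d\psi}\big(D\tan(\psi/2)\big)+\frac1D-2D .$$
So $j_0=\pm4\mathbf K$ and $j_1=\pm4(\mathbf K-2\mathbf E)$, and the first period vanishes exactly when (\ref{meq}) holds. In that case $j_1=j_3=mj_2$ and $j_0=(4m^2-3)j_2$, which gives the second period.\qed

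\end{document}
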